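\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\bar\mu}
\newcommand{\LU}{\mathrm L_{\U}(\HH)}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\od}{od}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\risk}{risk}
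\DeclareMathOperator{\VC}{VC}

\title{Smoothed Robust Online Learning,\\ With and Without Clean Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust online learning, the learner labels an adversarially perturbed input and is then shown the clean input and its label. In the worst case even thresholds are not learnable, and the clean input cannot be withheld. We study adversaries whose clean inputs have bounded density with respect to a base measure. Labels and perturbations stay adversarial, so the inputs that the learner must classify need not be smooth.

Our main result is that a learner who knows the base measure does not need the clean inputs. For every class, perturbation function and base measure, learning from perturbed inputs alone is possible if and only if learning with clean inputs is possible. Both hold exactly when, on smooth distributions, the limiting robust training error is never below the robust Bayes risk. In particular, the class of all functions is learnable when the perturbation sets are open metric balls. In the worst case over base measures, the optimal regret is $\tilde\Theta(\sqrt{sT})$ and the optimal mistake bound is $\tilde\Theta(s)$, where $s$ is the robust shattering dimension. If the base measure is unknown, learnability with clean inputs is equivalent to robust PAC learnability, and without clean inputs thresholds are again unlearnable.
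\end{abstract}

\section{Introduction}
This paper is about online prediction on inputs that an attacker has tampered with. We work in the model of Ashkezari \cite{Ash26}. In each round the learner labels a perturbation $Z_t\in\U(X_t)$, and afterwards it sees the clean input $X_t$ and the label $Y_t$. Ashkezari showed that learnability of a class $\HH$ is characterized by a tree dimension $\LU$.

Two features limit this model. First, $\LU$ is already infinite for thresholds under interval perturbations, although every VC class is robustly PAC learnable \cite{MHS19}. Second, the attacker has to hand over the input that it perturbed. Ashkezari asked whether this requirement can be dropped. Against a worst-case adversary it cannot, even when $\LU\le1$ (Proposition~\ref{prop:neither}).

Both obstacles come from letting the adversary place the clean input with unlimited precision. We take away only this power. The law of $X_t$ given the past must have density at most $1/\sigma$ with respect to a base measure $\mu$. The adversary still chooses this law adaptively, and it chooses the label and the perturbation \emph{after} seeing $X_t$. We answer the following questions:
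\begin{itemize}
\item Which classes are robustly learnable against such an adversary, and at what rate?
\item When does the learner need the clean inputs?
\end{itemize}

\subsection*{Related work}
Smoothed online learning was introduced in \cite{RST11}. Without perturbations, a class of VC dimension $d$ has regret $\tilde O(\sqrt{dT})$ when $\mu$ is known \cite{HRS24,BDGR22}. When $\mu$ is unknown the worst-case rate is $\tilde\Theta(\sqrt{dT/\sigma})$; see \cite{BRS24} for realizable data, \cite{Bla25} for the agnostic case and the lower bound, and \cite{VBRS26} for oracle-efficient learning. More general constraints on the adversary are studied in \cite{BK25,BSR26}.

These results do not apply here. The perturbed inputs are not smooth. The clean inputs are smooth, but on them the robust loss class can have infinite VC dimension even if $\VC(\HH)=1$ \cite{MHS19}. The best hypothesis in hindsight may be robust on the observed examples and almost nowhere else, so approximating the losses of $\HH$ under $\mu$ is of no use.

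Robust PAC learnability is characterized by the global one-inclusion graph \cite{MHS22}, and the sample complexity is at most linear in the VC dimension \cite{Mon26,HS26}. The robust shattering dimension was introduced in \cite{MHS19} as a lower bound on this sample complexity. Unlabeled data in robust PAC learning is studied in \cite{AHM22}, and online learning of unperturbed data against a robust benchmark in \cite{MSZ25}. We know of no earlier work on robust online learning with smoothed clean inputs. Borrowed techniques are credited where we use them.

\subsection*{Contributions}
\begin{itemize}
\item We characterize learnability for \emph{each} triple $(\HH,\U,\mu)$ with $\mu$ known. The characterization is the same with and without clean inputs (Theorem~\ref{thm:char}). For open balls in any complete separable metric space and any $\mu$, one can compete with all functions from perturbed inputs alone (Corollary~\ref{cor:balls}).
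\item We show that the robust shattering dimension $s$ determines the worst-case rates over known base measures, up to polylogarithmic factors in $T/\sigma$ (Theorem~\ref{thm:s}). Since $s\le\VC(\HH)$, the classical smoothed rates survive arbitrary perturbations up to such factors.
\item For unknown $\mu$, we show that learnability with clean inputs is equivalent to robust PAC learnability. The regret is $\tilde O(\sqrt{DT/\sigma})$, where $D$ is the robust PAC sample complexity at constant accuracy (Theorem~\ref{thm:unknown}). Together, $D$ and $\LU$ give a trichotomy of mistake bounds (Corollary~\ref{cor:tri}).
\end{itemize}
\begin{center}
\begin{tabular}{lll}
\toprule
Regret & Clean inputs revealed & Clean inputs hidden\\
\midrule
$\mu$ known & $\tilde\Theta(\sqrt{sT})$ & $\tilde\Theta(\sqrt{sT})$\\
$\mu$ unknown & $\tilde O(\sqrt{DT/\sigma})$; linear if $D=\infty$ & linear for thresholds\\
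\bottomrule
\end{tabular}
\end{center}
The main technical step is Theorem~\ref{thm:cover}. It builds a small set of predictors, before any data is seen, that nearly dominates the whole class on a random sample. It does so in settings where uniform convergence fails.

\section{Setup and Problem Formulation}
Let $\X$ be the instance space, $\Y=\{0,1\}$, and let $\HH\subseteq\Y^\X$ be nonempty. A known function $\U$ assigns a nonempty set $\U(x)\subseteq\X$ to each $x$. The robust loss of $f$ on an \emph{example} $e=(x,y)$ is
\[
l_\U(f,e)=\sup_{z\in\U(x)}\one[f(z)\ne y].
\]
We say that $f$ is \emph{correct} on $e$ if this loss is $0$, and that $f$ \emph{errs} on $e$ otherwise. A sequence of examples is \emph{realizable} if some $h\in\HH$ is correct on all of them. As in \cite{Ash26}, let $\X^2_\U=\{(x^0,x^1):\U(x^0)\cap\U(x^1)\ne\emptyset\}$.

We assume that $\X$ is a Polish space, and that $\{(x,z):z\in\U(x)\}$, $\X^2_\U$ and the set of realizable sequences of each length are Borel. A \emph{predictor} is a Borel map $\X\to\Y$; its robust loss is then universally measurable. All of this is automatic for countable $\X$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

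Fix a probability measure $\mu$ on $\X$ and $\sigma\in(0,1]$. A distribution on examples is \emph{$\sigma$-smooth} if its $\X$-marginal is at most $\mu/\sigma$. Let $\bmu$ be the product of $\mu$ and the uniform distribution on $\Y$. A $\sigma$-smooth distribution is at most $2\bmu/\sigma$, and a distribution that is at most $\bmu/\sigma$ is $\sigma$-smooth.

\begin{definition}[Smoothed Robust Online Learning]
In each round $t=1,\dots,T$:
\begin{enumerate}[label=(\alph*)]
\item The adversary draws $(X_t,Y_t)$ from a $\sigma$-smooth distribution that may depend on the whole past.
\item The adversary chooses any $Z_t\in\U(X_t)$ and shows it to the learner.
\item The learner outputs a possibly random label $\hat Y_t$.
\item The learner is shown $(X_t,Y_t)$. A \emph{blind} learner is shown only $Y_t$.
\end{enumerate}
The \emph{regret} is $\E\big[\sum_t\one[\hat Y_t\ne Y_t]-\min_{h\in\HH}\sum_t l_\U(h,(X_t,Y_t))\big]$. The adversary is \emph{realizable} if its examples are almost surely realizable.
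\end{definition}

The learner knows $\sigma$ and $T\ge2$. It knows $\mu$ in Sections~\ref{sec:blind} and~\ref{sec:char}, but not in Sections~\ref{sec:unknown} and~\ref{sec:neither}. We say that \emph{sublinear regret is achievable} if the minimax regret $R_T$ satisfies $\limsup_T R_T/T\le0$.

\begin{definition}[Dimensions]
Pairs $(x_i^0,x_i^1)\in\X^2_\U$, $i\le n$, are \emph{shattered} if $(x_i^{y_i},y_i)_{i\le n}$ is realizable for every $y\in\{0,1\}^n$. The \emph{robust shattering dimension} $s$ is the supremum of such $n$ \cite{MHS19}. The dimension $\LU$ of \cite{Ash26} is defined in the same way, except that the $i$th pair may depend on $y_1,\dots,y_{i-1}$.
\end{definition}

Choosing a common perturbation for each shattered pair shows that $s\le\VC(\HH)$. We will use the following standard fact twice. Let $v(m)=2\lceil4\ln(2m)\rceil+1$.

\begin{lemma}\label{lem:vote}
Suppose that a random predictor from a finite set errs on each of at most $m$ examples with probability at most $1/4$. Then some pointwise majority of $v(m)$ predictors from the set, with repetitions allowed, is correct on all these examples.
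\end{lemma}
\begin{proof}
Draw $v(m)$ independent copies. By Hoeffding's inequality, at least half of them err on a given example with probability at most $e^{-v(m)/8}\le1/(2m)$. If more than half are correct on an example, so is their majority.
\end{proof}

\section{Regret bounds for learning without clean inputs}\label{sec:blind}
In this section $\mu$ is known. We define a dimension that depends on $\mu$, use it to build a finite set of predictors, and turn this set into a blind learner.

\subsection{The overfitting dimension}
For a distribution $\nu$ on examples, let $\risk(f,\nu)=\E_{e\sim\nu}\,l_\U(f,e)$. The \emph{robust Bayes risk} is $\tau(\nu)=\inf_f\risk(f,\nu)$, where $f$ ranges over all predictors. The \emph{robust training error} of $\HH$ and its mean are
\[
\rho(e_1,\dots,e_n)=\min_{h\in\HH}\frac1n\sum_{i=1}^n l_\U(h,e_i),
\qquad
\rho_n(\nu)=\E_{\nu^n}\,\rho .
\]
The average loss on $n+1$ examples is the mean of the $n+1$ leave-one-out averages. Hence $\rho_n(\nu)$ is nondecreasing in $n$, and we call its limit $\rho_\infty(\nu)$. Both $\tau$ and $\rho_n$ are $1$-Lipschitz in total variation. For $\rho_n$ this follows by coupling the two samples coordinate by coordinate.

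\begin{definition}[Overfitting Dimension]
For $\alpha\in(0,1]$, let $\od(\alpha)$ be the least $n\ge1$ such that
\begin{equation}\label{eq:od}
\tau(\nu)\le10\,\rho_n(\nu)+0.01\qquad\text{for every $\alpha$-smooth }\nu .
\end{equation}
If there is no such $n$, then $\od(\alpha)=\infty$.
\end{definition}

In words, if $\HH$ nearly fits $\od(\alpha)$ independent examples, then some predictor, not necessarily in $\HH$, has small robust risk. The definition involves no adaptivity and no learning algorithm.

\subsection{From the dimension to covers}

\begin{theorem}\label{thm:cover}
Let $m\ge3$, $\alpha\in(0,1/2]$ and $b=\od(\alpha)<\infty$. There is a finite set $\F$ of predictors with $\ln|\F|=O(b\ln^3m)$ for which the following holds with probability at least $1-1/m$ over $W=(W_1,\dots,W_m)\sim\bmu^m$. For every $h\in\HH$ there is $f\in\F$ with
\[
\big|\{i: h\text{ is correct on }W_i\text{ and }f\text{ errs on }W_i\}\big|=O(\alpha m+b\ln^2m).
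\]
\end{theorem}

The idea is as follows. Take a large realizable part of $W$. After we condition on a few of its elements, the next few look like independent draws from some distribution $\nu$, so $\nu$ has small training error. However, $\nu$ may carry an unbounded amount of information about $W$. We therefore draw a few fresh examples from $\nu$ and discard everything else. These examples carry little information about $W$, and a second conditioning argument shows that they still determine a good predictor.

Both steps use the next lemma. It combines the pinning argument of \cite{Mon08,RT12} with a transportation inequality in the style of \cite{Mar86}.

\begin{lemma}\label{lem:pin}
Let $q,b\ge1$ be integers and $n=2qb$. Let $e_1,\dots,e_n$ be exchangeable examples whose law $P$ satisfies $\KL(P\|\bmu^n)\le n\Lambda$. There is an integer $0\le k<n/2$ such that the conditional law $\nu$ of $e_{k+1}$ given $e_1,\dots,e_k$ satisfies
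\[
\E\KL(\nu\|\bmu)\le2\Lambda,\qquad
\E\rho_b(\nu)\le\E\rho(e_1,\dots,e_b)+\sqrt{\Lambda/q}.
\]
\end{lemma}
\begin{proof}
Let $\nu_j$ be the law of $e_{j+1}$ given $e_1,\dots,e_j$, and let $a_j=\E\KL(\nu_j\|\bmu)$. The chain rule gives $\sum_{j=0}^{n-1}a_j\le n\Lambda$. For $k\le j$, exchangeability shows that $e_{j+1}$ has law $\nu_k$ given $e_1,\dots,e_k$. Hence
\[
a_j-a_k=\E\KL(\nu_j\|\nu_k)\ge0 .
\]
So $(a_j)$ is nondecreasing and $a_{qb}\le2\Lambda$. Some $k\in\{0,b,\dots,(q-1)b\}$ therefore has $a_{k+b}-a_k\le2\Lambda/q$. Put $\nu=\nu_k$, and let $Q$ be the law of $(e_{k+1},\dots,e_{k+b})$ given $e_1,\dots,e_k$. By the chain rule,
\[
\E\KL(Q\|\nu^b)=\sum_{j=k}^{k+b-1}(a_j-a_k)\le2b\Lambda/q .
\]
Changing one of the $b$ arguments of $\rho$ changes it by at most $1/b$. The bounded differences inequality gives $\E_{\nu^b}\exp(\lambda(\rho_b(\nu)-\rho))\le\exp(\lambda^2/(8b))$ for $\lambda>0$. By the Donsker--Varadhan inequality,
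\[
\rho_b(\nu)-\E_Q\,\rho\le\inf_{\lambda>0}\Big(\frac{\KL(Q\|\nu^b)}\lambda+\frac\lambda{8b}\Big)=\sqrt{\frac{\KL(Q\|\nu^b)}{2b}} .
\]
Take expectations, and use Jensen's inequality and exchangeability.
\end{proof}

For the rest of this subsection fix $m,\alpha,b$ as in Theorem~\ref{thm:cover}, and set
\[
\Lambda=2\ln m,\quad q=\lceil10^7\Lambda\rceil,\quad n=2qb,\quad
K=\lceil2000(n\ln m+4\alpha m)\rceil,\quad \beta=\tfrac14e^{-2n\Lambda}.
\]
Then $K=O(\alpha m+b\ln^2m)$ and $\ln(1/\beta)=O(b\ln^2m)$. Given $W$, a \emph{target} is a set $A\subseteq[m]$ such that $|A|\ge K$ and $(W_i)_{i\in A}$ is realizable. A predictor \emph{serves} $A$ if it errs on $W_i$ for at most $|A|/10$ indices $i\in A$.

\begin{lemma}\label{lem:one}
Let $(W,A)$ be any random pair such that the law of $W$ is at most $m\bmu^m$ and $A$ is almost surely a target for $W$. Then some fixed predictor serves $A$ with probability at least $\beta$.
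\end{lemma}
\begin{proof}
\emph{Step 1: a distribution with small training error.}
Draw $i_1,\dots,i_n$ uniformly without replacement from $A$, and put $e_j=W_{i_j}$. This sequence is exchangeable and realizable. Summing over all tuples of distinct indices shows that its law is at most $m^{n+1}\bmu^n\le e^{n\Lambda}\bmu^n$. Lemma~\ref{lem:pin} gives $k<n/2$ such that the law $\nu$ of $e_{k+1}$ given $e_1,\dots,e_k$ satisfies
\begin{equation}\label{eq:nu}
\E\KL(\nu\|\bmu)\le2\Lambda,\qquad \E\rho_b(\nu)\le\sqrt{\Lambda/q}.
\end{equation}

\emph{Step 2: this distribution is nearly smooth.}
For a distribution $\omega$ with density $p$ with respect to $\bmu$, let $\ex(\omega)=\int(p-\frac1{2\alpha})_+\,d\bmu$. This is a convex function of $\omega$. The density $\min\{p,\frac1{2\alpha}\}+\ex(\omega)$ defines an $\alpha$-smooth distribution within total variation $\ex(\omega)$ of $\omega$. By \eqref{eq:od} and the Lipschitz property,
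\begin{equation}\label{eq:ex}
\tau(\omega)\le10\rho_b(\omega)+11\ex(\omega)+0.01 .
\end{equation}

Let $\Gamma(e_1,\dots,e_k)$ be the set where the density of $\nu$ exceeds $1/(2\alpha)$, and let it be empty for tuples at which this density is undefined. Its $\bmu$-measure is at most $2\alpha$. For a tuple $\mathbf i$ of $k$ distinct indices, let $N_{\mathbf i}$ count the indices $i$ outside $\mathbf i$ with $W_i\in\Gamma(W_{\mathbf i})$. Under $\bmu^m$ the mean of $\exp(N_{\mathbf i})$ is at most $\exp(4\alpha m)$, and under the law of $W$ it is at most $m$ times this. By Jensen's inequality,
\[
\E\max_{\mathbf i}N_{\mathbf i}\le\ln\sum_{\mathbf i}\E\exp(N_{\mathbf i})\le(k+1)\ln m+4\alpha m .
\]
The index $i_{k+1}$ is uniform on at least $K-k\ge K/2$ indices. Therefore
\begin{equation}\label{eq:exnu}
\E\ex(\nu)\le\PP\big(e_{k+1}\in\Gamma(e_1,\dots,e_k)\big)\le\frac{2(n\ln m+4\alpha m)}K\le0.001 .
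\end{equation}

\emph{Step 3: a predictor from fresh examples.}
Given everything so far, draw $g_1,\dots,g_n$ independently from $\nu$. This sequence is exchangeable. By \eqref{eq:nu} and convexity, its law has divergence at most $2n\Lambda$ from $\bmu^n$. Apply Lemma~\ref{lem:pin} with $2\Lambda$ in place of $\Lambda$. We get $k'<n/2$ such that, for $G=(g_1,\dots,g_{k'})$, the law $\nu'=\E[\nu\mid G]$ of $g_{k'+1}$ given $G$ satisfies
\[
\E\rho_b(\nu')\le\E\rho_b(\nu)+\sqrt{2\Lambda/q}\le(1+\sqrt2)\sqrt{\Lambda/q}\le0.001 .
\]
By \eqref{eq:exnu} and convexity, $\E\ex(\nu')\le0.001$. So \eqref{eq:ex} gives $\E\tau(\nu')\le0.031$.

Choose a predictor $f_G$, as a function of $G$ alone, with $\risk(f_G,\nu')\le\tau(\nu')+0.01$. To do this measurably, fix a countable family of predictors whose losses are dense in $L^1(\bmu)$ among the losses of all predictors, and take its first suitable member.

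Given $e_1,\dots,e_k$, the example $e_{k+1}$ has law $\nu$ and is independent of $G$. Hence
\[
\PP(f_G\text{ errs on }e_{k+1})=\E\risk(f_G,\nu)=\E\risk(f_G,\nu')\le0.041 .
\]
Given $(W,A,i_1,\dots,i_k,G)$, the index $i_{k+1}$ is uniform on $A\setminus\{i_1,\dots,i_k\}$. So the expected fraction of $A$ on which $f_G$ errs is at most $0.041+k/K\le1/20$. By Markov's inequality, the event $S$ that $f_G$ serves $A$ has probability at least $1/2$.

\emph{Step 4: removing the dependence on $W$.}
Let $P$ be the law of $(W,A,G)$, and let $P'$ be the product of the law of $(W,A)$ with $\bmu^{k'}$. Given $(W,A)$, the law of $G$ is a mixture of the measures $\nu^{k'}$. Convexity and \eqref{eq:nu} give $\KL(P\|P')\le2k'\Lambda\le n\Lambda$. Data processing gives
\[
\KL(P\|P')\ge P(S)\ln\frac1{P'(S)}-\ln2 .
\]
Hence $P'(S)\ge\beta$. Under $P'$ the tuple $G$ is independent of $(W,A)$, so some fixed value of $G$ gives the required predictor.
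\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We first build a list $\N$ that serves all targets for most $W$. Start with one arbitrary predictor. Let $u(W)$ be the number of targets that no member of the current list serves, and let $\Phi=\E_{\bmu^m}\ln(1+u(W))$. Then $0\le\Phi\le m$.

Suppose that $\PP(u(W)>0)>1/m$. Condition $W$ on this event, and let $A$ be a uniformly random unserved target. Add the predictor of Lemma~\ref{lem:one} to the list. If it serves a fraction $\phi$ of $u\ge1$ unserved targets, then $\ln(1+u)$ drops by at least $\phi u/(1+u)\ge\phi/2$. So $\Phi$ drops by at least $\beta/(2m)$. After at most $2m^2/\beta$ additions we obtain $\N$ with
\[
\ln|\N|=O(b\ln^2m),\qquad\PP(u(W)>0)\le1/m .
\]

Let $\F$ consist of all majorities of $v(m)$ members of $\N$. Then $\ln|\F|=O(b\ln^3m)$. Fix $W$ with $u(W)=0$, fix $h\in\HH$, and let $A$ be the set of indices on which $h$ is correct. Put $K'=\lceil1000(K+\ln|\N|)\rceil$. We show that some $f\in\F$ errs on fewer than $K'$ indices of $A$, which proves the theorem. We may assume $|A|\ge K'$.

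Let $w\in[0,1]^A$ have $\sum_iw_i=K'$. Call $f\in\N$ \emph{bad} if $\sum_iw_i\,l_\U(f,W_i)>K'/4$. Form $B\subseteq A$ by including each $i$ independently with probability $w_i$. By Chernoff bounds, $|B|\notin[0.9K',1.1K']$ with probability at most $2e^{-K'/300}$. Also, a given bad predictor errs on at most $K'/8$ indices of $B$ with probability at most $e^{-K'/32}$. These probabilities sum to less than $1$. So there is a target $B$ on which every bad predictor errs more than $K'/8>|B|/10$ times. Some member of $\N$ serves $B$, and that member is not bad.

This holds for every such $w$. By the minimax theorem there is a distribution on $\N$ with $\sum_iw_i\,\E_f\,l_\U(f,W_i)\le K'/4$ for all such $w$ at once. Taking $w$ to be the indicator of a set shows that fewer than $K'$ indices $i\in A$ have $\E_f\,l_\U(f,W_i)>1/4$. Apply Lemma~\ref{lem:vote} to the remaining indices.
\end{proof}

\subsection{From covers to learners}
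The set $\F$ is fixed before the game, so following its members requires no clean inputs. To pass from independent examples to an adaptive adversary we use the coupling of \cite{HRS24,BDGR22}.

\begin{theorem}\label{thm:blind}
Let $\varepsilon\in[1/T,1/2]$ and $b=\od(\sigma\varepsilon^2)<\infty$. There is a blind learner with regret
\[
O\Big(\varepsilon T+\sqrt{bT\ln^3(T/\sigma)}\Big)
\]
against every $\sigma$-smooth adversary. There is also a blind learner that makes $O(\varepsilon T+b\ln^3(T/\sigma))$ expected mistakes against every realizable $\sigma$-smooth adversary.
\end{theorem}
\begin{proof}
Let $r=\lceil2\ln(1/\varepsilon)/\sigma\rceil$, $m=rT$ and $\alpha=\sigma\varepsilon^2$. Then $\alpha m\le2\varepsilon T$ and $\ln m=O(\ln(T/\sigma))$. Take $\F$ from Theorem~\ref{thm:cover}. The learner runs exponential weights on $\F$ with costs $\one[f(Z_t)\ne Y_t]$.

For the analysis, generate the game as follows. In round $t$, let $p_t\le2/\sigma$ be the density of the adversary's distribution with respect to $\bmu$. Draw $r$ fresh examples from $\bmu$, and accept each such example $e$ with probability $\sigma p_t(e)/2$. Let $(X_t,Y_t)$ be the first accepted one. If none is accepted, which has probability $(1-\sigma/2)^r\le\varepsilon$, draw $(X_t,Y_t)$ directly from $p_t$. The game has the right law, and the $m$ fresh examples form a sample $W\sim\bmu^m$.

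We always have $\one[f(Z_t)\ne Y_t]\le l_\U(f,(X_t,Y_t))$, and different rounds use different entries of $W$. Applying Theorem~\ref{thm:cover} to the best hypothesis in hindsight gives
\[
\E\min_{f\in\F}\sum_t\one[f(Z_t)\ne Y_t]\le\E\min_{h\in\HH}\sum_tl_\U(h,(X_t,Y_t))+\varepsilon T+\frac Tm+O(\alpha m+b\ln^2m).
\]
Both claims follow from Theorem~\ref{thm:hedge}. In the first, the term $b\ln^2m$ is absorbed by the square root unless the claimed bound exceeds $T$.
\end{proof}

\section{Characterizing learnability with a known base measure}\label{sec:char}
We now determine when the overfitting dimension is finite. The link to lower bounds is a random version of the orientation game of \cite{Ash26}. For a distribution $\pi$ on $\X^2_\U$, let $\nu_\pi$ be the law of $(X^Y,Y)$, where $(X^0,X^1)\sim\pi$ and $Y$ is an independent fair bit. The next lemma is a form of the known duality between robust Bayes risk and optimal transport \cite{BCM19,PJ20}.

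\begin{lemma}\label{lem:pair}
If $0<\theta<\tau(\nu)$, then $\nu=2\theta\,\nu_\pi+(1-2\theta)\,\omega$ for some distribution $\pi$ on $\X^2_\U$ and some distribution $\omega$ on examples.
\end{lemma}
\begin{proof}
Let $C=\{((x^0,0),(x^1,1)):(x^0,x^1)\in\X^2_\U\}$. Suppose that $A,B$ are Borel sets of examples such that every $(e,e')\in C$ has $e\in A$ or $e'\in B$. For each label $y$, let $V_y$ be the union of the sets $\U(x)$ with $(x,y)\notin A\cup B$. The sets $V_0,V_1$ are analytic and disjoint, so Lusin's theorem \cite{Kec95} separates them by a Borel set. This gives a predictor that is correct outside $A\cup B$. Hence $\nu(A)+\nu(B)\ge\tau(\nu)$.

By Theorem~\ref{thm:kellerer}, some coupling of $\nu$ with itself gives $C$ mass at least $\theta$. Condition it on $C$, and let $\pi$ be the law of the two instances. Then $2\theta\nu_\pi\le\nu$ holds on each of the two labels.
\end{proof}

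We can now state our main result.

\begin{theorem}\label{thm:char}
For every $\HH$, $\U$ and known $\mu$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma>0$, sublinear regret is achievable by blind learners.
\item For every $\sigma>0$, sublinear regret is achievable by learners that see the clean inputs.
\item For every $\sigma>0$ and every $\sigma$-smooth $\nu$, we have $\rho_\infty(\nu)\ge\tau(\nu)$.
\item For every $\sigma>0$, we have $\od(\sigma)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
That (i) implies (ii) is clear. That (iv) implies (i) follows from Theorem~\ref{thm:blind}, by letting $T\to\infty$ and then $\varepsilon\to0$.

\emph{(ii) implies (iii).} Suppose that $\nu$ is $\sigma$-smooth and $\rho_\infty(\nu)<\theta<\tau(\nu)$. The adversary draws independent examples from $\nu$ through the mixture of Lemma~\ref{lem:pair}. With probability $2\theta$ it draws $(X^0,X^1)\sim\pi$, selects $Z_t\in\U(X^0)\cap\U(X^1)$, and only then draws the fair bit $Y_t$ and sets $X_t=X^{Y_t}$. Otherwise it draws from $\omega$ and uses any perturbation. Measurable selections exist by the Jankov--von Neumann theorem \cite{Kec95}. Every learner makes a mistake with probability at least $\theta$ in each round. The best hypothesis has expected loss $T\rho_T(\nu)\le T\rho_\infty(\nu)$. So the regret is at least $(\theta-\rho_\infty(\nu))T$.

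\emph{(iii) implies (iv).} Identify the $\sigma$-smooth distributions with their densities. They form a closed, bounded, convex subset $\mathcal P$ of $L^2(\bmu)$, which is therefore weakly compact. The function $\tau$ is an infimum of continuous linear functionals, so it is weakly upper semicontinuous.

Each $\rho_n$ is weakly continuous on $\mathcal P$. Indeed, $\rho$ can be approximated in $L^1(\bmu^n)$ by linear combinations of indicators of product sets. The integral of such a combination against $\nu^n$ is a polynomial in finitely many continuous linear functionals of $\nu$. The approximation is uniform on $\mathcal P$ because $\nu^n\le(2/\sigma)^n\bmu^n$.

So the sets $\{\nu\in\mathcal P:\tau(\nu)<10\rho_n(\nu)+0.01\}$ are open in $\mathcal P$. They increase with $n$, and by (iii) they cover $\mathcal P$. By compactness one of them equals $\mathcal P$.
\end{proof}

For the usual perturbation sets, condition (iii) places no restriction on the class.

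\begin{corollary}\label{cor:balls}
Let $r>0$ and let $\HH=\Y^\X$ be the class of all functions. In each of the following cases, blind learners achieve sublinear regret for every $\sigma>0$.
\begin{enumerate}[label=(\alph*)]
\item $\X$ is a complete separable metric space, $\U(x)$ is the open ball of radius $r$ around $x$, and $\mu$ is arbitrary.
\item $\X=\mathbb R^d$ with any norm, $\U(x)$ is the closed ball of radius $r$ around $x$, and $\mu$ has a Lebesgue density.
\end{enumerate}
\end{corollary}
\begin{proof}
We check condition (iii).

(a) Let $0<\theta<\tau(\nu)$ and $\delta>0$, and take $\pi$ from Lemma~\ref{lem:pair}. The set $\X^2_\U$ is open, so it is a countable union of open rectangles. Finitely many of them cover $\pi$-mass at least $1-\delta$. Their sides generate a finite partition of $\X$ into cells.

Given $h$, call a labeled cell $Q\times\{y\}$ \emph{lost} if $h$ errs on all of it. If $Q\times Q'\subseteq\X^2_\U$, then $Q\times\{0\}$ or $Q'\times\{1\}$ is lost. So the lost cells have $\nu_\pi$-mass at least $(1-\delta)/2$, and hence $\nu$-mass at least $\theta(1-\delta)$. There are finitely many unions of labeled cells, so the law of large numbers gives $\rho_\infty(\nu)\ge\theta(1-\delta)$.

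(b) Closed balls give at least the training error of open balls. By (a), it is enough to show that they do not increase $\tau(\nu)$. Given a predictor, let $I_y$ be the closed set of points whose open ball it labels entirely by $y$. If $I_1$ is empty, the constant $0$ does at least as well with closed balls.

Otherwise let $\phi(x)$ be the distance from $x$ to $I_1$, so that $\phi\ge2r$ on $I_0$. With closed balls, the predictor $\one[\phi\le r]$ is correct on $I_1\times\{1\}$ and on $\{\phi>2r\}\times\{0\}$. It remains to see that $\{\phi=2r\}$ is Lebesgue null. The gradient of a Lipschitz function exists and vanishes almost everywhere on each level set. But at every point of this level set, $\phi$ decreases at unit rate towards a nearest point of $I_1$.
\end{proof}

We next ask for rates that do not depend on $\mu$.

\begin{lemma}\label{lem:s}
For every $\mu$ and $\alpha$, we have $\od(\alpha)\le1000(s+1)$.
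\end{lemma}
\begin{proof}
Let $0<\theta<\tau(\nu)$, and draw $n$ examples from $\nu$ through the mixture of Lemma~\ref{lem:pair}. Condition on the number $N$ of examples that come from $\nu_\pi$, and on their pairs. Their labels are independent fair bits.

Suppose that $N\ge20(s+1)$. By the entropy bound on binomial sums, there are at most $2^{0.47N}$ sets of $\lceil0.9N\rceil$ of these positions. On each such set the realizable label patterns have VC dimension at most $s$. By the Sauer--Shelah lemma there are at most $\sum_{i\le s}\binom Ni\le2^{0.29N}$ of them. So some $h\in\HH$ is correct on at least $0.9N$ of the $N$ examples with probability at most $2^{(0.47+0.29-0.9)N}\le1/2$. The smallest total loss then has mean at least $N/20$.

For every value of $N$, this mean is therefore at least $N/20-(s+1)$. Since $\E N=2\theta n$, we get $\theta\le10\rho_n(\nu)+10(s+1)/n$. Take $n=1000(s+1)$ and let $\theta\to\tau(\nu)$.
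\end{proof}

\begin{theorem}\label{thm:s}
For every known $\mu$, blind learners achieve regret $O\big(\sqrt{(s+1)T\ln^3(T/\sigma)}\big)$, and $O\big((s+1)\ln^3(T/\sigma)\big)$ expected mistakes in the realizable case.

Conversely, let $n=\min\{s,T\}\ge1$. There is a known $\mu$ for which every learner, even with clean inputs, can be forced to have regret at least $\sqrt{nT}/4$. If $\sigma\le1/2$, a realizable adversary can force $n/4$ expected mistakes. In particular, a sublinear regret bound that holds for all known base measures exists if and only if $s<\infty$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:s} and Theorem~\ref{thm:blind} with $\varepsilon=1/T$.

For the lower bounds take $n$ shattered pairs, points $z_i\in\U(x_i^0)\cap\U(x_i^1)$, and $\mu=\frac1{2n}\sum_{i,y}\delta_{x_i^y}$. In round $t$ the adversary draws $I_t$ uniformly from $[n]$, and uses $Z_t=z_{I_t}$ and $X_t=x_{I_t}^{Y_t}$.

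First let the $Y_t$ be independent fair bits, so that $X_t\sim\mu$. The learner makes $T/2$ expected mistakes. Some hypothesis has loss at most $T/2-\frac12\sum_i|S_i|$, where $S_i=\sum_{t:I_t=i}(2Y_t-1)$. We have $\E S_i^2=T/n$ and $\E S_i^4\le4(T/n)^2$, so H\"older's inequality gives $\E|S_i|\ge\frac12\sqrt{T/n}$.

For the realizable case, draw $y\in\{0,1\}^n$ uniformly in advance and let $Y_t=y_{I_t}$. This adversary is $1/2$-smooth. The first appearance of each index causes a mistake with probability $1/2$, and at least $n/2$ indices appear in expectation.
\end{proof}

\section{Robust online learning with an unknown base measure}\label{sec:unknown}
Now one learner, which sees the clean inputs, must handle all base measures.

Let $D\ge1$ be the least sample size at which some deterministic rule $\A$ has the following property. For every $\nu$ with finite and realizable support, $\risk(\A(S),\nu)\le1/4$ with probability at least $3/4$ over $S\sim\nu^D$. By boosting and compression, $D<\infty$ exactly when $\HH$ is robustly PAC learnable \cite{MHS19,MHS22}. Moreover $D=O(\VC(\HH)+1)$ \cite{Mon26}. As is customary, the upper bound takes $\A$ to be measurable. This assumption is not needed for countably supported $\mu$, and our lower bounds use only finitely supported $\mu$.

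Put $k=D\,v(T)$. A \emph{vote} on a sample is either the constant $0$, or a majority of $v(T)$ outputs of $\A$, each on $D$ entries of the sample with repetitions allowed. A sample of size at most $T$ has at most $(T+1)^k$ votes, each specified by positions in the sample.

If the sample is realizable, one of its votes is correct on all of it. Indeed, for every distribution on the sample, some $D$-tuple gives risk at most $1/4$, so the minimax theorem and Lemma~\ref{lem:vote} apply. This is the compression scheme of \cite{DMY16,MHS19}.

\subsection{Long chains of errors are unlikely}
An \emph{$(r,b)$-chain} is a sequence of $rb$ examples, split into consecutive blocks $B_1,\dots,B_r$ of size $b$, with the following property. For each $i$, some vote on $B_1,\dots,B_{i-1}$ is correct on these blocks and errs on every example of $B_i$.

The next lemma treats all subsequences at once, so it also applies to a comparator chosen in hindsight. Its proof resembles the first-moment bound for longest increasing subsequences \cite{Ham72}.

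\begin{lemma}\label{lem:chain}
If $b\ge k\log_2(T+1)$ and $br^2\ge60T/\sigma$, then the examples of a $\sigma$-smooth adversary contain an $(r,b)$-chain as a subsequence with probability at most $1/T$.
\end{lemma}
\begin{proof}
Let $n=rb$. We may assume $n\le T$. Fix a list of $n$ examples, and count the ordered partitions of its positions into blocks that form a chain. The $r$ votes determine the partition. Indeed, $B_r$ is the set of positions where the last vote errs, $B_{r-1}$ is the set of remaining positions where the previous vote errs, and so on. So there are at most $(T+1)^{kr}\le2^n$ such partitions. By exchangeability, a sample from $\bmu^n$ is a chain with probability at most $2^n(b!)^r/n!\le(2e/r)^n$.

By repeated conditioning, the examples at any $n$ fixed rounds have joint law at most $(2/\sigma)^n\bmu^n$. A union bound over the choice of rounds gives
\[
\Big(\frac{eT}n\cdot\frac2\sigma\cdot\frac{2e}r\Big)^n=\Big(\frac{4e^2T}{\sigma br^2}\Big)^n\le2^{-n}\le\frac1T.\qedhere
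\]
\end{proof}

\subsection{From chains to learners}
We will obtain experts at many scales, as Blanchard \cite{Bla25} does for VC classes. Our experts approximate a hypothesis from one side only. Ashkezari and Ben-David \cite{AB26} showed, by a minimax argument, that one-sided approximations suffice for chaining in multiclass online learning. The next lemma uses this idea with an explicit algorithm.

Identify an expert $g$ with its loss vector in $\{0,1\}^T$, and write $|g|$ for its total loss. Its \emph{deficit} relative to $\ell\in\{0,1\}^T$ is the number of rounds with $g_t=1$ and $\ell_t=0$.

\begin{lemma}\label{lem:agg}
Let $\G_0\subseteq\dots\subseteq\G_J$ be finite sets of experts with $|\G_0|=1$, and let $\gamma_j=2^j\gamma_0\in(0,1]$ for $j\le J$. There is an online mixture of the experts with the following guarantee. For any $\ell\in\{0,1\}^T$, if each $\G_j$ contains an expert with deficit at most $m_j$ relative to $\ell$, then the total loss of the mixture is at most
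\[
|\ell|+m_J+\sum_{j=1}^J\Big(2\gamma_j(m_{j-1}+m_j)+\frac{8\ln|\G_j|}{\gamma_j}\Big).
\]
\end{lemma}
\begin{proof}
Consider the tree whose nodes at depth $j$ are the tuples in $\G_0\times\dots\times\G_j$. For a node $v$, let $g^v$ be its last expert. Each node plays a mixture, with loss vector $a^v\in[0,1]^T$. A leaf plays $g^v$. A node $v$ at depth $j-1$ mixes its children $u$ by exponential weights, with rate $\eta=\gamma_j/8$ and costs
\[
c_t(u)=x_t(u)+\gamma_j|x_t(u)|,\qquad x_t(u)=a^u_t-g^v_t .
\]
We play the mixture of the root.

Let $\Delta_\gamma(a,a')=\sum_t(a_t-a'_t)+\gamma\|a-a'\|_1$. This satisfies the triangle inequality. Since $g^v_t\in\{0,1\}$, the numbers $x_t(u)$ in a given round are all nonnegative or all nonpositive. So the weighted mean of $|x_t(u)|$ equals $|a^v_t-g^v_t|$. Also $\eta c_t(u)^2\le\gamma_j|x_t(u)|/2$. Theorem~\ref{thm:hedge} therefore gives, for every child $u$,
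\[
\Delta_{\gamma_{j-1}}(a^v,g^v)\le\Delta_{\gamma_j}(a^u,g^v)+\frac{8\ln|\G_j|}{\gamma_j}
\le\Delta_{\gamma_j}(a^u,g^u)+\Delta_{\gamma_j}(g^u,g^v)+\frac{8\ln|\G_j|}{\gamma_j}.
\]
Summing along the path to any leaf $(g^0,\dots,g^J)$ shows that the loss of the root is at most
\begin{equation}\label{eq:path}
|g^J|+\sum_{j=1}^J\Big(\gamma_j\|g^j-g^{j-1}\|_1+\frac{8\ln|\G_j|}{\gamma_j}\Big).
\end{equation}

Choose $g^j\in\G_j$ with deficit at most $m_j$. Then $\|g^j-\ell\|_1\le2m_j+|\ell|-|g^j|$. Let $i$ be the first index with $|g^i|\le|\ell|$, or $i=J$ if there is none. Apply \eqref{eq:path} to the leaf $(g^0,\dots,g^i,g^i,\dots,g^i)$. If $i=0$ the claim is immediate. Otherwise $\|g^j-\ell\|_1\le2m_j$ for $j<i$, so
\[
|g^i|+\sum_{j=1}^i\gamma_j\|g^j-g^{j-1}\|_1\le|\ell|+(1-\gamma_i)(|g^i|-|\ell|)+\sum_{j=1}^i2\gamma_j(m_{j-1}+m_j).
\]
The middle term is nonpositive unless $i=J$, and then it is at most $m_J$.
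\end{proof}

\begin{theorem}\label{thm:unknown}
If $D<\infty$, there is a learner that sees the clean inputs and has regret $O(\sqrt{DT/\sigma}\,\ln^2T)$ for every base measure and every $\sigma$-smooth adversary.
\end{theorem}
\begin{proof}
Let $V=60T/\sigma$ and $\kappa=\lceil(k+1)\log_2(T+1)\rceil=O(D\ln^2T)$. We may assume $\sigma\ge1/T$ and $V\ge\kappa$, since otherwise the bound is trivial. Let $J=O(\ln T)$ be the largest integer with $V/4^J\ge\kappa$.

The single expert in $\G_0$ always uses the constant predictor $0$. For $j\ge1$, an expert in $\G_j$ starts with this predictor and switches at most $2^j$ times, each time to a vote on the examples revealed so far. It is specified by the switching times and by the positions that the votes use, so $\ln|\G_j|\le\kappa2^j$. The loss of an expert is the robust loss of its current predictor. The learner samples an expert from the mixture of Lemma~\ref{lem:agg} with $\gamma_j=2^j\sqrt{\kappa/V}$, and applies its predictor to $Z_t$. Its probability of a mistake is at most the loss of the mixture.

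Put $b_j=\lceil V/4^j\rceil$. By Lemma~\ref{lem:chain}, except with probability $J/T$, there is no $(2^j,b_j)$-chain for any $1\le j\le J$. Assume this, and let $\ell$ be the loss vector of the best $h\in\HH$.

For $j\ge1$, consider the strategy that starts with the constant $0$ and collects the examples on which it errs and $h$ is correct. After every $b_j$ collected examples, it switches to a vote on the collected examples that is correct on all of them. If it collected $2^jb_j$ examples, they would form a chain. So on this sequence it coincides with an expert in $\G_j$, and its deficit is at most $m_j:=2V/2^j$. The same bound holds for $j=0$ because $T\le2V$.

Since $m_J\le4\sqrt{\kappa V}$, Lemma~\ref{lem:agg} bounds the loss of the mixture by $|\ell|+(4+20J)\sqrt{\kappa V}$. The exceptional event adds at most $J$ to the regret.
\end{proof}

For $\sigma\le1/2$ the bound cannot be improved by more than logarithmic factors in general, already for $\U(x)=\{x\}$ \cite{Bla25}. The following lower bounds hold for every class.

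\begin{theorem}\label{thm:lower}
Let $M_T$ be the minimax expected number of mistakes against realizable $\sigma$-smooth adversaries with unknown base measure. If $T<D$, then $M_T\ge T/64$. If $\sigma\le1/2$, then $M_T=\Omega\big(\min\{\LU,\sqrt{T/\sigma},T\}\big)$.
\end{theorem}
\begin{proof}
Suppose that a learner always makes at most $T/64$ expected mistakes. Given $T$ examples, simulate it as follows. Let $f_t(z)$ be its more likely prediction on $z$ in round $t$, over all of its internal randomness. Let $Z_t\in\U(X_t)$ be a point that $f_t$ mislabels, whenever there is one. Then $f_t$ is a deterministic function of the first $t-1$ examples, and the learner makes a mistake with probability at least $\frac12l_\U(f_t,(X_t,Y_t))$.

Independent examples from $\nu$ are $1$-smooth with respect to their own marginal. So if $\nu$ has finite and realizable support, then $\sum_t\E\risk(f_t,\nu)\le T/32$. The majority of $f_1,\dots,f_T$ has expected risk at most $1/16$, and Markov's inequality gives $D\le T$.

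For the second claim let $n=\min\{\LU,\lfloor\sqrt{T/\sigma}\rfloor,T\}$, and assume $n\ge1$. Let $(x_1,y_1),\dots,(x_n,y_n)$ be the examples on a uniformly random branch of a shattered tree of depth $n$. Put
\[
\mu=\frac12\delta_{x_1}+\frac1{2n}\sum_{i=1}^n\delta_{x_i},\qquad p=\frac n{2T}\le\frac1{2n\sigma}.
\]
The adversary starts with $(x_1,y_1)$. In each later round it presents the next example of the branch with probability $p$, if one remains, and otherwise it repeats $(x_1,y_1)$. This is $\sigma$-smooth. As $Z_t$ it uses a fixed common perturbation of the pair at the corresponding node.

The learner does not know $\mu$, so each new example causes a mistake with probability $1/2$. The number of new examples is $\min\{n,1+\mathrm{Bin}(T-1,p)\}$, which has mean $\Omega(n)$.
\end{proof}

Ashkezari \cite{Ash26} showed that $\LU$ mistakes suffice on every realizable sequence. With Theorems~\ref{thm:unknown} and~\ref{thm:lower}, this gives the following.

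\begin{corollary}\label{cor:tri}
With clean inputs and an unknown base measure, sublinear regret is achievable if and only if $\HH$ is robustly PAC learnable. For fixed $\sigma\le1/2$, exactly one of the following holds as $T\to\infty$:
\begin{itemize}
\item $\LU<\infty$, and $M_T$ is bounded;
\item $\LU=\infty$ and $D<\infty$, and $M_T$ is of order $\sqrt T$ up to logarithmic factors;
\item $D=\infty$, and $M_T$ is of order $T$.
\end{itemize}
\end{corollary}

\section{Learning with neither clean inputs nor the base measure}\label{sec:neither}
Every VC class can be learned if either the base measure or the clean inputs are available. We now show that one of the two is needed. Part (b) also shows that the clean inputs cannot be removed from the worst-case model of \cite{Ash26}.

\begin{proposition}\label{prop:neither}
In each of the following cases, for every $T$ and every blind learner, there are a base measure and a realizable $1/2$-smooth adversary that force $T/2$ expected mistakes:
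\begin{enumerate}[label=(\alph*)]
\item thresholds on $\mathbb R$ with $\U(x)=[x-1,x+1]$;
\item a certain pair $(\HH,\U)$ on a countable domain with $\LU\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases we draw two points $x^0,x^1$ at random before the game, let $\mu$ be uniform on them, and use $X_t=x^{Y_t}$. Every such sequence is $1/2$-smooth. We arrange that each $Y_t$ is a fair bit given what the learner has seen. Averaging then gives a fixed choice that forces $T/2$ expected mistakes.

(a) Let $\delta=2^{-T-1}$, and let $\theta$ be a uniformly random odd multiple of $\delta$ in $[0,1]$. Put $x^0=\theta-1-\delta$ and $x^1=\theta+1+\delta$. The threshold at $\theta$ is correct on $(x^0,0)$ and $(x^1,1)$. Let $Z_t$ be the $t$th query of binary search for $\theta$ in $[0,1]$, and let $Y_t=\one[Z_t>\theta]$. Since $\delta\le|Z_t-\theta|\le1$, we have $Z_t\in\U(x^{Y_t})$.

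(b) The domain consists of all finite binary strings, two points $a_0,a_1$, and a point $x_u^y$ for each string $u$ and label $y$. Let
\[
\U(x_u^y)=\{x_u^y,a_y\}\cup\{u_{<t}:u_t=y\},
\]
and let $\U(x)=\X$ for all other $x$. There is one hypothesis $h_u$ for each string $u$. It maps $u_{<t}$ to $u_t$, all other strings to $0$, and $a_y$ to $y$. It maps $x_w^y$ to $y$ if and only if $w=u$.

Then $h_u$ is correct exactly on $(x_u^0,0)$ and $(x_u^1,1)$. One realizable example identifies the hypothesis, so $\LU\le1$. Draw $u\in\{0,1\}^T$ uniformly, and use $x^y=x_u^y$, $Z_t=u_{<t}$ and $Y_t=u_t$.
\end{proof}

\section{Conclusion}
We studied robust online learning when only the clean inputs are smoothed. With a known base measure, the clean inputs do not affect learnability. The only obstruction is that the class fits independent data better than the robust Bayes risk allows, and the robust shattering dimension gives the rates that hold for all base measures. With an unknown base measure the clean inputs are needed in general, and with them the online problem is learnable exactly when the PAC problem is.

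Several questions remain.
\begin{itemize}
\item The upper and lower mistake bounds in Theorem~\ref{thm:s} differ by a factor of $\ln^3(T/\sigma)$. What is the right power, and does it depend on whether the clean inputs are revealed?
\item Which pairs $(\HH,\U)$ are learnable with neither the clean inputs nor the base measure? Proposition~\ref{prop:neither} shows that finiteness of $s$, $D$ or $\LU$ is not enough.
\item Our learners are not computationally efficient, and Theorem~\ref{thm:cover} uses full knowledge of $\mu$. What can be done with samples from $\mu$ and an oracle for robust empirical risk minimization?
\item Lemma~\ref{lem:pair} uses that there are two labels. Does Theorem~\ref{thm:char} have a multiclass analogue?
\end{itemize}

\appendix
\section{Expert advice and transport duality}
Given $N$ experts with costs $c_t(i)$, exponential weights with rate $\eta>0$ uses the distribution $p_t(i)\propto\exp(-\eta\sum_{t'<t}c_{t'}(i))$. The following standard bound holds for every cost sequence, so it also holds against adaptive adversaries. It follows from the usual potential argument \cite{CL06} and the inequality $e^{-x}\le1-x+x^2$ for $x\ge-1$.

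\begin{theorem}\label{thm:hedge}
If $\eta c_t(i)\ge-1$ for all $t$ and $i$, then for every expert $i$,
\[
\sum_t\langle p_t,c_t\rangle\le\sum_tc_t(i)+\frac{\ln N}\eta+\eta\sum_t\langle p_t,c_t^2\rangle .
\]
In particular, suppose that the costs lie in $[0,1]$ and the best expert has total cost $L$. The rate $\sqrt{\ln N/T}$ gives total cost at most $L+2\sqrt{T\ln N}$, and the rate $1/2$ gives total cost at most $2L+4\ln N$.
\end{theorem}

The next result is the measure-theoretic form of the duality between matchings and vertex covers in bipartite graphs.

\begin{theorem}[\cite{Kel84}]\label{thm:kellerer}
Let $\nu$ be a Borel probability measure on a Polish space $E$, and let $C\subseteq E\times E$ be Borel. Then
\[
\sup_\gamma\gamma(C)=\inf\big\{\nu(A)+\nu(B):A,B\subseteq E\text{ Borel},\ C\subseteq(A\times E)\cup(E\times B)\big\},
\]
where $\gamma$ ranges over the probability measures on $E\times E$ with both marginals equal to $\nu$.
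\end{theorem}

\end{document}
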